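\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Component Skewness Identifies the Global Maximum\\ of a Normal Mixture Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EM-algorithm returns a root of the likelihood equation but does not tell us whether this root is the global maximum. \citet{LC} proposed to decide such questions by adding estimating functions under the empirical likelihood (EL), and left general finite mixtures as an open problem. We solve this problem for normal mixtures with any number $k$ of components and with unknown weights, means and variances. On the real line, a root of the population score equation with $k$ distinct components is the true parameter if and only if every fitted component has zero posterior-weighted skewness. Hence the Bartlett identity used by \citet{GJ} fails at every such false root. With these $k$ extra equations, the global maximum of the EL is strongly consistent and efficient, although the parameter space lets components merge and weights tend to zero. The EL ratio statistic is asymptotically $\chi^2_k$ at the global maximum of the likelihood, and it exceeds a power of the sample size at all other roots simultaneously. It also bounds the $L_1$ error of a fit in finite samples, with no separation condition. The multivariate picture is different. In every dimension $d\ge13$, a false strict local maximum can satisfy the whole information matrix identity, and no fixed order of Bartlett identities suffices in all dimensions. One random projection restores a consistent test.
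\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be a random sample from a density $f^*$, and write $\phi(x;\eta)$ for the normal density with mean and variance $\eta=(\mu,v)$. The normal mixture model of order $k$ has density and log likelihood
\[
f_\theta(x)=\sum_{j=1}^k\pi_j\phi(x;\eta_j),\qquad
\ell_n(\theta)=\sum_{i=1}^n\log f_\theta(x_i).
\]
Let $\Theta_k$ be the set of $\theta=(\pi_1,\ldots,\pi_{k-1},\eta_1,\ldots,\eta_k)$ for which all $k$ weights are positive and the $\eta_j$ are distinct. With $s(x;\theta)=\partial\log f_\theta(x)/\partial\theta$, the fixed points of the EM-algorithm in $\Theta_k$ are the roots of
\begin{equation}\label{score}
\sum_{i=1}^n s(x_i;\theta)=0 .
\end{equation}
The number of roots has no universal bound, even for $k=2$ \citep{ADS}. The usual optimality theory covers only one of them up to labelling, namely the global maximum under a suitable restriction on the variances. Can we recognize this root without finding the others?

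\citet{GJ} suggested checking the second Bartlett identity at the root, in the manner of the information matrix test of \citet{White}. Related tests are due to \citet{Biernacki} and \citet{BH}. \citet{LC} recast the idea under the empirical likelihood \citep[EL]{Owen}. They enlarge the score to a vector $g(x;\theta)$ of unbiased estimating functions and, following \citet{QL}, compute
\begin{equation}\label{W}
W_n(\theta)=\inf\Big\{-\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_ig(x_i;\theta)=0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. A minimum point of $W_n$ is a maximum EL estimator (MELE), and a candidate with a large value of $W_n$ is rejected.

Each of these methods needs the enlarged population equation $\bbE\{g(X;\theta)\}=0$ to have no false solution. This is condition C1 of Liang and Chen. For a mixture, it is a global statement about a system of integrals that have no closed form. They illustrated their method on a two-component mixture with a single unknown mean, and singled out the general problem of judging an EM limit for future research.

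We show that one additional equation per component is enough. The equation says that the data attributed to that component are not skewed. Section 2 proves that no false solution survives. Section 3 obtains global consistency of the MELE and a finite-sample error bound, and Section 4 gives the resulting test. Section 5 shows that Bartlett identities can fail to identify the global maximum of a multivariate mixture, and gives a repair.

The closest earlier result is that of \citet{BB}. For univariate mixtures with a \emph{known common} variance, they prove that the population score equation has no false root with $k$ distinct components. They count the zeros of a function of the location parameter, in the tradition of \citet{LR93,LR97}. When the variances are unknown and unequal, the components lie in a half-plane and that count is not available. Our substitute, Lemma \ref{signs}, extends to polynomial coefficients the deconvolution argument by which \citet{KMV} bounded the number of crossings of two normal mixtures. \citet{AFS} derived the information matrix test for normal mixtures as a specification test, and our skewness functions are among its moments. To our knowledge, neither its validity nor its failure as a test for the global maximum has been established for this model.

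A poor fit can of course also be exposed by an omnibus goodness-of-fit test, or by comparing $4k-2$ raw moments \citep{MV,NLRH}. Our finding is that the necessary information is already in the first two derivatives of the density at the root itself, and that it occupies only $k$ degrees of freedom.

\section{Recipe for a unique root}

Throughout, $\bbE$ is the expectation under $f^*$ and $\phi_j=\phi(\cdot;\eta_j)$. The posterior weights and standardized residuals are
\[
w_j=\pi_j\phi_j(x)/f_\theta(x),\qquad z_j=(x-\mu_j)/\sqrt{v_j}.
\]

\medskip\noindent
{\sc Skewness remedy}. {\it Put $\xi_j(x;\theta)=w_jz_j^3$ and $\xi=(\xi_1,\ldots,\xi_k)^\tau$. Build the EL on the $(4k-1)$-dimensional estimating function}
\begin{equation}\label{g}
g(x;\theta)=\begin{pmatrix}s(x;\theta)\\ \xi(x;\theta)\end{pmatrix}.
\end{equation}

We often use the following fact. If the $\eta_j$ are distinct and the $Q_j$ are polynomials, then $\sum_jQ_j\phi_j=0$ forces every $Q_j=0$. Indeed, among the nonzero terms, the one with the largest variance, and then the largest mean, dominates as $x\to\infty$. Thus, for $\theta\in\Theta_k$, the space
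\[
U(\theta)=\Big\{\sum_{j=1}^kQ_j\phi_j:\ \deg Q_j\le3\Big\}
\]
has dimension $4k$. The entries of $f_\theta g$ are nonzero multiples of $\phi_j-\phi_k$ $(j<k)$, $z_j\phi_j$, $(z_j^2-1)\phi_j$ and $z_j^3\phi_j$. They integrate to zero, and together with $f_\theta$ they form a basis of $U(\theta)$. Therefore
\begin{equation}\label{span}
\{\lambda^\tau g(\cdot;\theta):\lambda\in\R^{4k-1}\}
=\Big\{\frac{u}{f_\theta}-\int u:\ u\in U(\theta)\Big\}.
\end{equation}
The function on the right has expectation $\int u(f^*-f_\theta)/f_\theta$. Our plan is to find a $u$ that has the same sign as $f^*-f_\theta$ everywhere.

Call $y_0<\cdots<y_m$ an alternating sequence for $u$ if the values $u(y_i)$ are nonzero and alternate in sign. The number of sign changes $S(u)$ is the supremum of such $m$, and $S(0)=-1$. It is lower semicontinuous under pointwise convergence. Convolving a bounded measurable function with a normal density does not increase $S$; this is the variation diminishing property \citep{Karlin}. Two lemmas prepare for the theorem.

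\begin{lemma}\label{signs}
Let $\eta_1,\ldots,\eta_J$ be distinct and $m_1,\ldots,m_J$ be positive integers. If $u=\sum_jQ_j\phi_j$ with $\deg Q_j\le2m_j-1$, then $S(u)\le2\sum_jm_j-1$.
\end{lemma}

\begin{proof}
We first note that replacing a function on an interval by a step function with $2m$ steps increases $S$ by at most $2m$. To see this, take an alternating sequence for the new function. Its points in the interval are consecutive, and there are at most $2m$ of them. Delete these points. If their number is odd, also delete one adjacent point, when there is one. At most $2m$ points have been deleted, and the rest form an alternating sequence for the old function.

We now use induction on the number of distinct variances, starting from the empty sum. Let $v$ be the smallest variance and $I=\{j:v_j=v\}$. Write $Q_j\phi_j=P_j(\partial)\phi_j$, where $\partial=d/dx$ and $P_j$ is a polynomial of the same degree as $Q_j$. Put
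\[
u_0=\sum_{j\notin I}P_j(\partial)\phi(\cdot;\mu_j,v_j-v).
\]
By the induction hypothesis, $S(u_0)\le2\sum_{j\notin I}m_j-1$.

Let $\Delta_hF(x)=\{F(x)-F(x-h)\}/h$. For $j\in I$, the function $P_j(\Delta_h)\{h^{-1}1_{[\mu_j,\mu_j+h)}\}$ vanishes outside $[\mu_j,\mu_j+2m_jh)$ and has $2m_j$ steps there. These intervals are disjoint for small $h>0$, because the means indexed by $I$ are distinct. Let $u_h$ equal these step functions on their intervals and equal $u_0$ elsewhere. Then
\[
S\{\phi(\cdot;0,v)*u_h\}\le S(u_h)\le S(u_0)+2\sum_{j\in I}m_j\le2\sum_{j=1}^Jm_j-1 .
\]
As $h\to0$, $\phi(\cdot;0,v)*u_h\to u$ pointwise, and the bound passes to the limit.
\end{proof}

The proof needs an even number of steps at each component. The score supplies three functions per component, and the skewness is the fourth.

The next lemma is a standard property of weak Chebyshev spaces \citep{JK}. The analytic case has a short proof.

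\begin{lemma}\label{match}
Let $U$ be a space of real analytic functions on $\R$ of dimension $N\ge2$, with $S(u)\le N-1$ for all $u\in U$. If $r$ is real analytic and $S(r)\le N-1$, there is a nonzero $u\in U$ with $ur\ge0$ on $\R$.
\end{lemma}

\begin{proof}
We may assume $r\ne0$. Let $y_1<\cdots<y_m$ be the points where it changes sign. Let the vector $e(x)$ list a basis of $U$, and for $t\in\R^{N-1}$ put
\[
u_t(x)=\det[e(x),e(t_1),\ldots,e(t_{N-1})].
\]
For each $l$, the derivative $u_t'(t_l)$ is analytic in $t$ and is not identically zero. The reason is that $e(t_l)$ and $e'(t_l)$ are linearly independent for some $t_l$, and can then be completed to a basis of $\R^N$ by other values of $e$. Hence, for a dense set of $t$, the $t_l$ are distinct simple zeros of $u_t$. Since $S(u_t)\le N-1$, they are exactly the points where $u_t$ changes sign.

Within this dense set, let $t_l\to y_l$ for $l\le m$ and $t_l\to\infty$ for $l>m$. Scale $u_t$ to have norm one in $U$ and the sign of $r$ near $-\infty$. Any subsequential limit has the required property.
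\end{proof}

We can now state the main result. The fitted order need not equal the true order.

\begin{theorem}\label{main}
Let $f^*$ be a mixture of at most $k^*$ normal densities, and let $\theta\in\Theta_k$ satisfy $\bbE\{s(X;\theta)\}=0$. If $\bbE\{\xi_j(X;\theta)\}=0$ for at least $k^*$ of the indices $j$, then $f_\theta=f^*$.
\end{theorem}

\begin{proof}
Select $k^*$ such indices. Let $U$ consist of the sums $\sum_jQ_j\phi_j$ with $\deg Q_j\le3$ for the selected indices and $\deg Q_j\le1$ for the others. Its dimension is
\[
N=4k^*+2(k-k^*)=2(k+k^*),
\]
and by Lemma \ref{signs} its members have at most $N-1$ sign changes. The difference $f^*-f_\theta$ is a combination of at most $k+k^*$ distinct normal densities. By the same lemma, it too has at most $N-1$ sign changes. Lemma \ref{match} gives a nonzero $u\in U$ with $u(f^*-f_\theta)\ge0$.

The function $u/f_\theta-\int u$ is a linear combination of the entries of $s$ and the selected $\xi_j$. It is bounded by a polynomial, and its expectation is zero by assumption. Thus
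\[
\int\frac{|u|\,|f^*-f_\theta|}{f_\theta}=0 .
\]
The zeros of $u$ are isolated, so $f^*=f_\theta$.
\end{proof}

\begin{corollary}\label{bartlett}
Let $f^*=f_{\theta^*}$ with $\theta^*\in\Theta_k$, and let $\theta\in\Theta_k$ satisfy $\bbE\{s(X;\theta)\}=0$. The following are equivalent:
\begin{itemize}
\item[(a)] $\theta$ is a relabelling of $\theta^*$;
\item[(b)] $\bbE\{ss^\tau+\partial s/\partial\theta^\tau\}=0$ at $\theta$;
\item[(c)] $\bbE\{\xi(X;\theta)\}=0$.
\end{itemize}
\end{corollary}

\begin{proof}
That (a) implies (b) is Bartlett's identity. The $(\mu_j,v_j)$ entry of $ss^\tau+\partial s/\partial\theta^\tau$ is
\[
\frac1{f_\theta}\frac{\partial^2f_\theta}{\partial\mu_j\partial v_j}=\frac{w_j(z_j^3-3z_j)}{2v_j^{3/2}},
\]
and $\bbE(w_jz_j)=0$ by the score equation. So (b) implies (c). Finally, (c) implies (a) by Theorem \ref{main} and linear independence.
\end{proof}

\section{Global consistency of the MELE}

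From now on, $W_n$ is built on \eqref{g}. By \eqref{span}, it does not depend on the labelling. Corollary \ref{bartlett} verifies C1 of \citet{LC} up to labelling, but their consistency theorem does not apply, because $\Theta_k$ is not closed. Nor can we pass to the closure: the entries of $g$ become linearly dependent when two components merge or a weight vanishes. Poor EM limits often lie near exactly these places. We therefore work with the space $U(\theta)$ instead of a particular basis.

We need four preparatory lemmas. Three of them are proved in the appendix. Let $\K$ be a compact subset of $\R\times(0,\infty)$. We write $\norm\cdot_1$ for the $L_1$ norm, $\bbE_n$ for the sample average, and $c$, $C$ for positive constants that may change from line to line.

\begin{lemma}\label{compact}
Fix $J$ and $\delta>0$. There are constants $c$ and $C$, depending only on $\K$, $J$ and $\delta$, such that all functions $u,\tilde u$ of the form $\sum_{j=1}^JQ_j\phi(\cdot;\eta_j)$ with $\deg Q_j\le3$ and $\eta_j\in\K$ satisfy
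\begin{itemize}
\item[(a)] $|u(x)|\le C\norm u_1e^{\delta x^2}\max_j\phi(x;\eta_j)$ for all $x$, the $\eta_j$ being those of $u$;
\item[(b)] $\int|u\tilde u|\ge c\norm u_1\norm{\tilde u}_1$.
\end{itemize}
\end{lemma}

The constants do not depend on the distances between the $\eta_j$, although the coefficients of the $Q_j$ may be arbitrarily large relative to $\norm u_1$.

\begin{lemma}\label{dual}
Suppose $\psi\le\lambda^\tau g(\cdot;\theta)$ for some $\lambda$, and $|\psi|\le G$ for a positive function $G$. For $1<\gamma\le2$,
\[
\bbE_n\psi\le2n^{1/\gamma-1}(\bbE_nG^\gamma)^{1/\gamma}\{1+W_n(\theta)\}.
\]
\end{lemma}

\begin{proof}
Let $t=\frac12\{\sum_iG^\gamma(x_i)\}^{-1/\gamma}$. Then $tG(x_i)\le1/2$ and $\sum_it^2G^2(x_i)\le1$. For weights that are feasible in \eqref{W}, Jensen's inequality gives $\sum_i\log[np_i\{1+t\lambda^\tau g(x_i;\theta)\}]\le0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
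\[
W_n(\theta)\ge\sum_{i=1}^n\log\{1+t\psi(x_i)\}\ge nt\,\bbE_n\psi-1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{ulln}
Let $G$ be continuous with $\bbE G<\infty$. Let $\Psi$ be the class of continuous $\psi$ such that $|\psi|\le G$ and $S(\psi-t)\le2L-1$ for every real $t$. There are random variables $R_n\ge\sup_\Psi|\bbE_n\psi-\bbE\psi|$ such that $R_n\to0$ almost surely and
\[
\bbE R_n\le16Ln^{-1/2}\int_0^\infty\{\Pr(G>t)\}^{1/2}dt .
\]
\end{lemma}

\begin{lemma}\label{local}
Let $f^*=f_{\theta^*}$ with $\theta^*\in\Theta_k$. Put $\bar g_n(\theta)=\bbE_ng$ and $V(\theta)=\bbE(gg^\tau)$. For every sufficiently small closed ball $B_0$ about $\theta^*$, almost surely for all large $n$ and uniformly in $\theta\in B_0$:
\begin{itemize}
\item[(a)] the eigenvalues of the Hessian of $\ell_n$ are at most $-cn$;
\item[(b)] if $\norm{\bar g_n(\theta)}\le n^{-1/3}$, then $2W_n(\theta)=\{1+o(1)\}\,n\bar g_n^\tau(\theta)V^{-1}(\theta)\bar g_n(\theta)$, and otherwise $W_n(\theta)\ge cn^{1/3}$.
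\end{itemize}
\end{lemma}

Both theorems of this section come from one inequality. Suppose that $f^*$ has at most $k$ components, that $\theta\in\Theta_k$, and that the components of both lie in $\K$. By Lemmas \ref{signs} and \ref{match}, there is $u_\theta\in U(\theta)$ with $\norm{u_\theta}_1=1$ and $u_\theta(f^*-f_\theta)\ge0$. Define
\[
\psi_\theta=\frac{2u_\theta}{f_\theta+f^*}-\int u_\theta .
\]
This function has three useful properties. First,
\[
\frac{u_\theta}{f_\theta}-\frac{2u_\theta}{f_\theta+f^*}=\frac{u_\theta(f^*-f_\theta)}{f_\theta(f_\theta+f^*)}\ge0,
\]
so $\psi_\theta\le\lambda^\tau g(\cdot;\theta)$ for some $\lambda$, by \eqref{span}. Second, the densities are uniformly bounded, so Lemma \ref{compact}(b) with $J=2k$ gives
\[
\bbE\psi_\theta=\int\frac{|u_\theta|\,|f^*-f_\theta|}{f^*+f_\theta}\ge c\norm{f_\theta-f^*}_1 .
\]
Third, Lemma \ref{signs} applied to $(\psi_\theta-t)(f_\theta+f^*)$ gives $S(\psi_\theta-t)\le6k-1$.

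We now apply Lemma \ref{dual}, and Lemma \ref{ulln} with $L=3k$. Simultaneously for all such $\theta$ with $|\psi_\theta|\le G$,
\begin{equation}\label{basic}
c\norm{f_\theta-f^*}_1\le R_n+2n^{1/\gamma-1}(\bbE_nG^\gamma)^{1/\gamma}\{1+W_n(\theta)\},
\end{equation}
where $c$ depends only on $k$ and $\K$.

\begin{theorem}\label{finite}
Fix $k$, $\K$ and $\epsilon>0$. There is a constant $C$ with the following property. For every $n$ and every $f^*$ with at most $k$ components, all in $\K$, there is a random variable $Z_n>0$ with $\bbE Z_n\le C$ such that
\[
\norm{f_\theta-f^*}_1\le\frac{Z_n\{1+W_n(\theta)\}}{\sqrt n}
\]
simultaneously for all $\theta\in\Theta_k$ with components in $\K$ and weights at least $\epsilon$.
\end{theorem}

\begin{proof}
Here $\max_j\phi_j\le f_\theta/\epsilon$. By Lemma \ref{compact}(a), we may take $G(x)=1+2Ce^{\delta x^2}/\epsilon$. Choose $\delta$ so small that $\bbE G^3$ is bounded uniformly in $f^*$. Then $\sqrt n\,\bbE R_n$ is bounded, by Lemma \ref{ulln} and Markov's inequality. Use \eqref{basic} with $\gamma=2$, and put $Z_n=c^{-1}\{\sqrt nR_n+2(\bbE_nG^2)^{1/2}\}$.
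\end{proof}

Thus any such fit with a moderate value of $W_n$ is root-$n$ accurate, however it was obtained. The true components may be arbitrarily close, and there may be fewer than $k$ of them.

For consistency, we can use a much larger parameter space. For an arbitrary compact $\K$ and an arbitrary $\epsilon\in(0,1)$, let
\[
\Theta=\{\theta\in\Theta_k:\ \text{for each $j$, either $\pi_j\ge\epsilon$ or $\eta_j\in\K$}\}.
\]
This excludes only components that are both very light and extreme. For $k\ge2$ and $\epsilon\le1/k$, the likelihood itself is unbounded on $\Theta$.

\begin{theorem}\label{global}
Let $f^*=f_{\theta^*}$ with $\theta^*$ in the interior of $\Theta$. There is $\kappa>0$ such that, for every $\delta>0$ and every neighbourhood $B$ of the set of relabellings of $\theta^*$, almost surely for all large $n$,
\[
W_n(\theta)\ge n^\kappa\quad\text{for all $\theta\in\Theta$ with $\theta\notin B$ or $\norm{f_\theta-f^*}_1\ge\delta$.}
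\]
Moreover, a global minimum point $\check\theta_n$ of $W_n$ over $\Theta$ exists almost surely for all large $n$. Up to labelling, $\check\theta_n\to\theta^*$ almost surely.
\end{theorem}

\begin{proof}
We first dispose of heavy components with extreme parameters. Let $m(\theta)=\sum_j\pi_j(\mu_j^2+v_j)$ and $m^*=\bbE X^2$. If $m(\theta)\ge2m^*$, take $u=\{1-x^2/m(\theta)\}f_\theta\in U(\theta)$. Then
\[
u/f_\theta-\textstyle\int u\ge1-x^2/(2m^*),
\]
and the right side has expectation $1/2$.

Next, choose $v_0>0$ so that every interval of length $2\sqrt{2v_0}$ has probability at most $\epsilon/4$. If $\pi_j\ge\epsilon$ and $v_j\le v_0$, take $u=\pi_j(z_j^2-2)\phi_j$. Then
\[
u/f_\theta-\textstyle\int u=w_j(z_j^2-2)+\pi_j\ge\epsilon-2\cdot1(|x-\mu_j|\le\sqrt{2v_0}),
\]
and the right side has expectation at least $\epsilon/2$.

Apply Lemma \ref{dual} with $\gamma=2$, together with the strong law in the first case and the Glivenko--Cantelli theorem in the second. Almost surely for large $n$, $W_n(\theta)\ge n^{1/3}$ for all $\theta$ of either kind.

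The components of all remaining $\theta\in\Theta$ lie in one compact set, which we enlarge to contain the true components. By Lemma \ref{compact}(a), $|u_\theta(x)|\le Ce^{-ax^2}$ for some $a>0$ and all these $\theta$. We may therefore take $G=1+2Ce^{-ax^2}/f^*$. Since $f^*\ge ce^{-a'x^2}$ for some $a'$, we have $\bbE G^\gamma<\infty$ for some $\gamma\in(1,2]$. In \eqref{basic}, $R_n\to0$ and $\bbE_nG^\gamma$ is bounded, almost surely. This proves the bound for $\norm{f_\theta-f^*}_1\ge\delta$, with any positive $\kappa<\min(1/3,1-1/\gamma)$.

By compactness and identifiability, $\norm{f_\theta-f^*}_1$ is bounded away from zero over the remaining $\theta\notin B$. So the bound holds for them too.

Finally, $W_n(\theta^*)=O(\log\log n)$ almost surely, by Lemma \ref{local}(b) and the law of the iterated logarithm. Hence the minimization is eventually confined to arbitrarily small closed balls about the relabellings of $\theta^*$. The minimum is attained there, because the sublevel sets of $W_n$ in such a ball are projections of compact sets of pairs $(\theta,p)$.
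\end{proof}

\section{Test for global maximum}

We keep the assumptions of Theorem \ref{global}. Some restriction is needed before the likelihood has a global maximum. Let the maximum likelihood estimator $\hat\theta_n$ maximize $\ell_n$ over all mixtures of order at most $k$ with components in a compact set, whose interior contains the true components. Up to labelling, $\hat\theta_n$ is strongly consistent, in any dimension \citep{Redner}. By Lemma \ref{local}(a), it eventually coincides with every other strongly consistent root of \eqref{score}, such as the constrained maximum of \citet{Hathaway}. The choice of restriction is thus immaterial.

\medskip\noindent
{\sc Skewness test}. {\it Given a root $\tilde\theta_n$ of \eqref{score}, accept it as the global maximum if $\tilde\theta_n\in\Theta$ and $2W_n(\tilde\theta_n)$ does not exceed the upper $\alpha$ quantile of $\chi^2_k$.}
\medskip

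The test requires one concave maximization over a Lagrange multiplier. The likelihood is not evaluated at any other parameter value.

\begin{theorem}\label{test}
Under the assumptions of Theorem \ref{global}, and with the labels of $\hat\theta_n$ and $\check\theta_n$ matched to those of $\theta^*$:
\begin{itemize}
\item[(a)] Almost surely for all large $n$, every root of \eqref{score} in $\Theta$ other than the relabellings of $\hat\theta_n$ has $W_n\ge n^\kappa$.
\item[(b)] $2W_n(\hat\theta_n)\to\chi^2_k$ in distribution, and $W_n(\hat\theta_n)=O(\log\log n)$ almost surely.
\item[(c)] $\check\theta_n-\hat\theta_n=o_p(n^{-1/2})$, and $2W_n(\check\theta_n)\to\chi^2_k$ in distribution.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{local}(a), $\hat\theta_n$ is eventually the only root in $B_0$. Theorem \ref{global} then gives (a). Writing $\bar s_n=\bbE_ns$, the same lemma gives
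\begin{equation}\label{strong}
\norm{\bar s_n(\theta)}\ge c\norm{\theta-\hat\theta_n},\qquad\theta\in B_0 .
\end{equation}
Taking $\theta=\theta^*$ shows that $\hat\theta_n-\theta^*$ is $O_p(n^{-1/2})$, and is $O\{(n^{-1}\log\log n)^{1/2}\}$ almost surely. The derivatives of $g$ on $B_0$ are bounded by a polynomial in $|x|$, so $\bar g_n(\hat\theta_n)$ has the same orders. Lemma \ref{local}(b) yields the second claim of (b).

Let $\mathcal I=\bbE(ss^\tau)$ and $M=\bbE(\xi s^\tau)$, both evaluated at $\theta^*$, and put $r(x;\theta)=\xi-M\mathcal I^{-1}s$. At $\theta^*$, the vector $r$ has mean zero and is uncorrelated with $s$. Its variance $\Lambda$ is positive definite, because $V(\theta^*)$ is. Differentiating $\int rf_\theta=0$ gives $\bbE(\partial r/\partial\theta^\tau)=-\bbE(rs^\tau)=0$ at $\theta^*$. Hence, by Lemma \ref{local}(b), whenever $\theta_n-\theta^*=O_p(n^{-1/2})$,
\begin{equation}\label{expand}
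2W_n(\theta_n)=n\bar s_n^\tau(\theta_n)\mathcal I^{-1}\bar s_n(\theta_n)+n\bar r_n^\tau\Lambda^{-1}\bar r_n+o_p(1),
\end{equation}
where $\bar r_n=\bbE_nr(\cdot;\theta^*)$. The second term tends to $\chi^2_k$ in distribution, and the first vanishes at $\hat\theta_n$. This proves (b).

Since $W_n(\check\theta_n)\le W_n(\hat\theta_n)=O_p(1)$, Lemma \ref{local}(b) and \eqref{strong} give $\check\theta_n-\theta^*=O_p(n^{-1/2})$. Comparing \eqref{expand} at $\check\theta_n$ and $\hat\theta_n$, we find $\bar s_n(\check\theta_n)=o_p(n^{-1/2})$. Now \eqref{strong} and \eqref{expand} give (c).
\end{proof}

\noindent
{\sc Remark}. The test accepts the global maximum with probability tending to $1-\alpha$. If we accept when $W_n\le\log n$ instead, then almost surely it eventually makes no error at any root. Because (a) is simultaneous, one may restart EM any number of times, from data-dependent initial values, and stop at the first limit that is accepted.

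\section{Multivariate mixtures}

We now let the components be $d$-variate normal, with unknown means $\mu_j$ and covariance matrices $\Sigma_j$. Polynomial multiples of distinct normal densities remain linearly independent, as one sees by restricting them to generic lines through the origin.

\subsection{Failure of the Bartlett identities}

The Bartlett identities up to order $t$ state that
\begin{equation}\label{bart}
\bbE\{\partial_\theta^\nu f_\theta(X)/f_\theta(X)\}=0\quad\text{for all multi-indices $\nu$ with }1\le|\nu|\le t .
\end{equation}
Order one is the score equation, and order two adds the information matrix identity. The number of equations per parameter grows with $d$, so one might expect Corollary \ref{bartlett} to become easier. In fact it becomes false.

\begin{theorem}\label{fail}
Let $t\ge2$, $k=2^d+1$ and $N=\binom{d+2t}{2t}+\binom{d+t}{t}$, and suppose $3N\le k$. There are $d$-variate normal mixtures $f^*\ne f_\theta$, each with exactly $k$ distinct components, for which \eqref{bart} holds. At this $\theta$, the function $\bbE\log f_\theta(X)$ has a strict local maximum that is not global.
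\end{theorem}

For every $t$, the condition holds when $d$ is large. For $t=2$ it holds for all $d\ge13$; at $d=13$ we have $3N=7455$ and $k=8193$.

\begin{proof}
Let $\phi$ be the standard normal density on $\R^d$ and ${\bf1}=(1,\ldots,1)^\tau$. Call a function symmetric if it is even in each coordinate. The false fit will be
\[
f_\varepsilon(x)=(1-\varepsilon)\phi(x)+\varepsilon2^{-d}\sum_{\sigma\in\{-1,1\}^d}\phi(x-\sigma)
\]
for a small $\varepsilon>0$. Let $h_\varepsilon(x)\in\R^N$ list the monomials $x^{2\nu}$ with $|\nu|\le t$ and the functions $x^\nu\phi(x-{\bf1})/f_\varepsilon(x)$ with $|\nu|\le2t$. Put $T_\varepsilon(\rho)=\int h_\varepsilon\rho$.

{\it Step 1: symmetry leaves only $N$ constraints.} Suppose $f^*$ is a symmetric normal mixture with $T_\varepsilon(f^*)=T_\varepsilon(f_\varepsilon)$, and let $Q$ be a polynomial of degree at most $2t$. By symmetry,
\[
\int u(f^*-f_\varepsilon)/f_\varepsilon=0
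\]
for $u=Qf_\varepsilon$ and for every $u=Q\phi(\cdot-\sigma)$. By subtraction, it also holds for $u=Q\phi$. Each parameter derivative of the density of order $1,\ldots,t$ is a sum of such functions and has integral zero. So \eqref{bart} holds.

{\it Step 2: an interior point.} Let $\mathcal C$ consist of the symmetrizations of normal densities whose covariance is diagonal and whose mean has at most one nonzero coordinate. Each member is a centred normal density or a mixture of two normal densities. We claim that the images under $T_0$ of the centred members span $\R^N$, and that $T_0(\phi)$ is interior to the convex cone generated by $T_0(\mathcal C)$.

Given $\lambda\in\R^N$, let $\bar h$ be the average of $\lambda^\tau h_0$ over the sign changes of the coordinates. Let $H(\mu,v)$ be its expectation under $N(\mu,{\rm diag}\,v)$. Suppose first that $H(0,v)=0$ for all $v\in(1/2,\infty)^d$. Differentiation in the $1/v_i$ shows that all even moments of $\bar h\phi$ vanish, and the other moments vanish by symmetry. Polynomials are dense in $L_2(\phi)$, so $\bar h=0$. On the other hand,
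\[
\bar h(x)=Q_0(x)+2^{-d}e^{-d/2}\sum_\sigma Q_1(\sigma_1x_1,\ldots,\sigma_dx_d)e^{\sigma^\tau x},
\]
where the coefficients of the polynomials $Q_0$ and $Q_1$ are the entries of $\lambda$. The exponents are distinct, so $\lambda=0$. This proves the first claim.

If the second claim fails, a supporting hyperplane gives $\lambda\ne0$ such that $H(0,{\bf1})=0$, and $H(\mu,v)\ge0$ whenever $\mu$ lies on a coordinate axis. We show by induction on $i$ that
\[
H\{0,(v_1,\ldots,v_i,1,\ldots,1)\}=0\quad\text{for all }v_1,\ldots,v_i>1/2 .
\]
This is true for $i=0$. Assume it for $i-1$, and let $e_i$ be the $i$th unit vector. The function
\[
a\mapsto H\{ae_i,(v_1,\ldots,v_{i-1},\tfrac12,1,\ldots,1)\}
\]
is continuous and nonnegative. Its average under $a\sim N(0,1/2)$ is zero by the induction hypothesis, so it vanishes identically. Averaging it under $a\sim N(0,v_i-1/2)$ completes the induction. The case $i=d$ gives $\lambda=0$, a contradiction.

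{\it Step 3: construction of $f^*$.} Choose centred $\rho_1,\ldots,\rho_N\in\mathcal C$ whose images under $T_0$ form a basis. By Step 2, $T_0(\phi)-\delta\sum_iT_0(\rho_i)$ lies in the cone for small $\delta>0$. Thus $T_0(\phi)$ is a combination, with positive coefficients, of the $T_0(\rho_i)$ and the images of finitely many other members of $\mathcal C$.

By dominated convergence, $T_\varepsilon(\rho)\to T_0(\rho)$ for each $\rho\in\mathcal C$, and $T_\varepsilon(f_\varepsilon)\to T_0(\phi)$. Fix a small $\varepsilon>0$. The $T_\varepsilon(\rho_i)$ still form a basis, and a small change in their coefficients expresses $T_\varepsilon(f_\varepsilon)$ as a positive combination of images under $T_\varepsilon$. By Carath\'eodory's theorem for cones, at most $N$ members besides the $\rho_i$ are needed.

We obtain a symmetric $f^*$ with $T_\varepsilon(f^*)=T_\varepsilon(f_\varepsilon)$ and at most $3N\le k$ components. It has total mass one, because $h_\varepsilon$ includes the constant function. To reach exactly $k$ components, add new centred normal densities with very small weights and compensate in the coefficients of the $\rho_i$. No component of $f^*$ has mean ${\bf1}$, so $f^*\ne f_\varepsilon$.

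By \eqref{bart}, the population log likelihood has zero gradient at $\theta$ and Hessian $-\bbE(ss^\tau)$. This matrix is negative definite by linear independence. The maximum is not global, since $f_\theta\ne f^*$.
\end{proof}

\subsection{A remedy by projection}

For a unit vector $\omega$, let $\theta^\omega$ be the univariate parameter with weights $\pi_j$ and components $(\omega^\tau\mu_j,\omega^\tau\Sigma_j\omega)$. If the components of $\theta$ are distinct, so are those of $\theta^\omega$ for almost every $\omega$. Let $W_n^\omega(\theta)$ be the statistic \eqref{W} at $\theta^\omega$, computed from $\omega^\tau x_1,\ldots,\omega^\tau x_n$. It involves $4k-1$ equations, whatever the dimension.

\begin{theorem}\label{project}
Let $f^*$ have exactly $k$ distinct components, lying in the interior of a compact set $\K_d$ of means and positive definite covariance matrices. Let $\hat\theta_n$ maximize the likelihood over mixtures of order at most $k$ with components in $\K_d$. Let $\tilde\theta_n$ be any measurable sequence of roots of the likelihood equation with positive weights and $k$ distinct components in $\K_d$. Draw $\omega$ uniformly from the unit sphere, independently of the data and of $\tilde\theta_n$. With probability tending to one,
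\[
W_n^\omega(\tilde\theta_n)\le\log n\quad\text{if and only if}\quad\tilde\theta_n\text{ is a relabelling of }\hat\theta_n .
\]
\end{theorem}

\begin{proof}
Lemma \ref{local}(a) and its proof hold in any dimension. Hence $\hat\theta_n-\theta^*=O_p(n^{-1/2})$ after relabelling. Also, there is an open neighbourhood $B$ of the relabellings of $\theta^*$ that eventually contains no roots other than the relabellings of $\hat\theta_n$. For almost every $\omega$, \eqref{expand} gives $W_n^\omega(\hat\theta_n)=O_p(1)$. Integrating over $\omega$ proves the ``if'' part.

For the converse, let $A$ be the compact set of parameter values outside $B$ with components in $\K_d$, ties and zero weights being allowed. Let $D(\theta,\omega)$ be the $L_1$ distance between the projections of $f_\theta$ and $f^*$ on $\omega$. This is a continuous function. For $\theta\in A$, the characteristic functions of $f_\theta$ and $f^*$ are different and analytic, so they differ almost everywhere. Hence $D(\theta,\omega)>0$ for almost every $\omega$.

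The functions $\theta\mapsto\Pr\{D(\theta,\omega)\le\delta\}$ are upper semicontinuous and decrease to zero as $\delta\downarrow0$. By Dini's theorem, they do so uniformly on $A$. By independence,
\begin{align*}
\Pr\{\tilde\theta_n\in A,\ W_n^\omega(\tilde\theta_n)\le\log n\}
&\le\sup_{\theta\in A}\Pr\{D(\theta,\omega)\le\delta\}\\
&\quad+\Pr\{D(\tilde\theta_n,\omega)>\delta,\ W_n^\omega(\tilde\theta_n)\le\log n\}.
\end{align*}
The last term tends to zero, by Theorem \ref{global} applied conditionally on $\omega$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Conclusion and discussions}

For univariate normal mixtures, global optimality can be checked locally. A population root with distinct components is the true parameter exactly when no fitted component is skewed. The $k$ skewness equations make the MELE globally consistent without loss of efficiency, and they separate the global maximum of the likelihood from all other roots. In high dimension the Bartlett identities lose this property, but the univariate test applied to one random projection is still consistent.

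The results have limits. They assume that the data come from a normal mixture of at most the fitted order, so repeated rejections may indicate a wrong model instead of a wrong root. The chi-square limit requires the order to be exact. The constants in Lemma \ref{compact} come from a compactness argument and are not explicit, and we have not studied small-sample accuracy by simulation. We do not claim that $k$ is the smallest possible number of extra equations. We also do not know whether the information matrix identity identifies the true parameter in dimensions $2$ to $12$.

\appendix
\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{compact}.}
The first step is a Noetherian argument of a kind familiar from Bernstein-type inequalities \citep{FY}. \citet{BS} used the Hilbert basis theorem for the moments of mixtures.

Consider the entire functions
\[
E(z)=\sum_{j=1}^JQ_j(z)\exp(a_jz+b_jz^2),\qquad\deg Q_j\le3,
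\]
with complex coefficients. The derivative $E^{(m)}(0)$ is a linear form in the $4J$ coefficients of the $Q_j$. It is represented by a vector $P_m\in\mathbb C[a,b]^{4J}$. By the Hilbert basis theorem, the submodules generated by $P_0,\ldots,P_m$ stabilize. So there is an $N\ge1$, depending only on $J$, with $P_N=\sum_{m<N}A_mP_m$ for some polynomials $A_m(a,b)$. Consequently, for a constant $A\ge1$,
\[
|E^{(N)}(0)|\le A\max_{m<N}|E^{(m)}(0)|\quad\text{whenever all }|a_j|,|b_j|\le1 .
\]
The function $t\mapsto E(z+t/\rho)$ has the same form as $E$. Therefore
\begin{equation}\label{ode}
\rho^{-N}|E^{(N)}(z)|\le A\max_{m<N}\rho^{-m}|E^{(m)}(z)|
\end{equation}
for every $\rho>0$ such that $|a_j+2b_jz|\le\rho$ and $|b_j|\le\rho^2$ for all $j$.

Put $[E]=\max_{m<N}|E^{(m)}(0)|$. If all $|a_j|,|b_j|\le\beta$, then $\rho=1+\beta+2\beta|z|$ is admissible along the whole segment from $0$ to $z$. On that segment, the vector $Y=(\rho^{-m}E^{(m)})_{m<N}$ satisfies $\norm{Y'}_\infty\le A\rho\norm Y_\infty$. Gronwall's inequality gives
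\begin{equation}\label{growth}
|E(z)|\le[E]\exp\{A(1+\beta+2\beta|z|)|z|\}.
\end{equation}

The functions $u$ in the lemma have this form, with $\beta$ depending only on $\K$. By \eqref{growth} and Montel's theorem, every sequence with $[u]=1$ has a subsequence that converges locally uniformly to a nonzero entire function. A product of nonzero entire functions is nonzero. Fatou's lemma thus gives
\[
\norm u_1\ge c[u],\qquad\int|u\tilde u|\ge c[u][\tilde u].
\]
It now suffices to prove that, for every $\delta>0$,
\begin{equation}\label{tail}
|u(x)|\le C[u]e^{\delta x^2}\max_j\phi(x;\eta_j).
\end{equation}
Indeed, \eqref{tail} gives (a) at once. With a small $\delta$, it also gives $\norm u_1\le C[u]$, and hence (b).

Suppose \eqref{tail} fails. Then there is a sequence $u_i$ with $[u_i]=1$ for which the best constant tends to infinity. Passing to a subsequence, we may assume that each component $\eta_{ji}$ converges. Group the indices $j$ by their limits, and choose a representative $\zeta_{li}$ among the components of group $l$. Then
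\[
u_i=\sum_l\phi(\cdot;\zeta_{li})E_{li},
\]
where the $E_{li}$ have the form above, with exponents bounded by some $\beta_i\to0$. Let $M_i=\max_l[E_{li}]$. By \eqref{growth}, for large $i$,
\[
|u_i(x)|\le CM_ie^{\delta x^2}\max_j\phi(x;\eta_{ji}).
\]
Hence $M_i\to\infty$.

Along a further subsequence, the $E_{li}/M_i$ converge locally uniformly to entire functions $E_l$, not all zero. Since $\beta_i\to0$, each $E_l$ satisfies \eqref{ode} for every $z$ and every $\rho>0$. Multiplying by $\rho^N$ and letting $\rho\to0$ gives $E_l^{(N)}=0$. So the $E_l$ are polynomials. But $u_i/M_i\to0$ pointwise by \eqref{growth}, so $\sum_l\phi(\cdot;\zeta_l)E_l=0$, where the limits $\zeta_l$ are distinct. This contradicts linear independence. \qed

\medskip\noindent{\bf Proof of Lemma \ref{ulln}.}
For $\psi\in\Psi$, the open set $\{\psi>t\}$ is a union of at most $L$ disjoint intervals. Otherwise $S(\psi-t')\ge2L$ for some $t'$ slightly larger than $t$. The same is true of $\{\psi<-t\}$. For $t>0$, both sets lie in $\{G>t\}$.

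Let $D_n(t)$ be the supremum of $|(\bbE_n-\bbE)1_I|$ over the open intervals $I\subset\{G>t\}$. Since
\[
\psi=\int_0^\infty\{1(\psi>t)-1(\psi<-t)\}\,dt,
\]
we may take $R_n=2L\int_0^\infty D_n(t)\,dt$. With $F_n$ and $F$ the empirical and true distribution functions, for every $M>0$,
\[
\int_0^\infty D_n(t)\,dt\le2M\norm{F_n-F}_\infty+(\bbE_n+\bbE)(G-M)_+ .
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $R_n\to0$ almost surely.

By symmetrization, $n\,\bbE D_n(t)\le2\,\bbE\sup_I|\sum_i\sigma_i1_I(x_i)|$, where the $\sigma_i$ are independent random signs. Sort the observations that lie in $\{G>t\}$. Each sum is then a difference of two partial sums of their signs. Doob's $L_2$ inequality and Jensen's inequality give $\bbE D_n(t)\le8\{\Pr(G>t)/n\}^{1/2}$. Integration over $t$ finishes the proof. \qed

\medskip\noindent{\bf Proof of Lemma \ref{local}.}
This is a uniform version of the usual argument \citep{Owen,QL}. On a small ball $B_0$, the function $g$ and its parameter derivatives are continuous and bounded by a polynomial in $|x|$. The uniform strong law therefore applies to them and to $gg^\tau$. The matrices $V(\theta)$ are positive definite by linear independence. In particular, so is the Fisher information at $\theta^*$, and (a) follows.

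Almost surely, $\max_i|x_i|=O(\sqrt{\log n})$. Hence, uniformly in $\theta\in B_0$ and $\norm\lambda\le n^{-1/4}$,
\[
\Omega_n(\lambda):=\sum_{i=1}^n\log\{1+\lambda^\tau g(x_i;\theta)\}
=n\lambda^\tau\bar g_n(\theta)-\frac n2\{1+o(1)\}\lambda^\tau V(\theta)\lambda .
\]
As in the proof of Lemma \ref{dual}, $W_n(\theta)\ge\Omega_n(\lambda)$.

If $\norm{\bar g_n(\theta)}\le n^{-1/3}$, then $\Omega_n$ is negative on the sphere $\norm\lambda=n^{-1/4}$, so it has an interior maximum. At that maximum, the weights $p_i=1/[n\{1+\lambda^\tau g(x_i;\theta)\}]$ are feasible in \eqref{W}. Thus $W_n(\theta)$ equals the maximum, and maximizing the quadratic gives the stated expansion.

Otherwise, take $\lambda=c_0n^{-1/3}\bar g_n/\norm{\bar g_n}$ with a small fixed $c_0>0$. This gives $W_n(\theta)\ge cn^{1/3}$. \qed

\end{document}
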